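# Learning Capability of Two-Hidden-Layer Feedforward Networks With Lipschitz or Monotone Activation Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Huang proved that a two-hidden-layer feedforward network (TLFN) with $O(\sqrt{mN})$ logistic neurons can learn any $N$ samples with $m$ outputs. This paper examines how far that bound extends to other activation functions. We prove that $12\sqrt{mN}+2m+1$ hidden neurons fit *any* $N$ samples with distinct inputs *exactly*, for *every* nonpolynomial activation that is locally Lipschitz, or continuous and strictly increasing. The bound fails just outside these classes. For each $\alpha<1$ there is a nondecreasing $\alpha$-Hölder sigmoid for which layered networks of any depth need $\Omega(N)$ neurons. For each $\beta\in(1/2,1)$ there is a continuous nondecreasing sigmoid for which single-output networks need $\Theta(N^\beta)$. The upper bounds come from one theorem. If the activation is continuous, almost everywhere differentiable and nonpolynomial on some interval, then fitting $N$ samples costs at most $12\sqrt{mN}+2m$ more neurons than merely telling $N$ inputs apart.**

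***Index Terms*—Activation function, Cantor function, learning capability, storage capacity, Sylvester–Gallai theorem, two-hidden-layer feedforward networks (TLFNs).**

## I. Introduction

How many neurons does a network need to learn a finite set of samples, and how much does the answer depend on the activation function? With one hidden layer, the basic result hardly depends on it. Any $N$ samples with distinct inputs can be fitted by $N$ hidden neurons if the activation is bounded, nonlinear and has a limit at one infinity [2], or if it is continuous and not a polynomial [3, Th. 5.1].

A second hidden layer brings a large saving. Improving on Tamura and Tateishi [4], Huang [1] showed that $2\sqrt{(m+2)N}$ logistic neurons learn any $N$ samples with $m$ outputs to any prescribed accuracy. His construction divides the samples into groups and switches each second-layer neuron off outside its own group. It relies on the saturation of the sigmoid.

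Later results restrict the shape of the activation, the data, or both. Yun, Sra and Jadbabaie [5] obtained the order $\sqrt{mN}$ on all data for ReLU-like and hard-tanh activations. Many common activations can imitate the ReLU approximately, in general at twice the depth [6]. The results of [7] and [8] concern threshold or ReLU networks on separated inputs. Closest to this paper, Madden [9] proved that about $2\sqrt{2mN}$ neurons suffice for *generic* inputs when the activation is real analytic and nonpolynomial near some point.

Is Huang's bound, then, as insensitive to the activation as the bound for one hidden layer? We show that it is among Lipschitz activations, and that it is not among continuous ones.

Call $g:\mathbf R\to\mathbf R$ *admissible* if there is an open interval $I$ on which $g$ is continuous, differentiable almost everywhere, and not a polynomial. Every nonpolynomial function that is locally Lipschitz, or continuous and monotone, is admissible. Let $Q_g(N,m)$ be the least number of hidden neurons with which TLFNs fit all sets of $N$ samples with distinct inputs exactly. Let $s_g(N)$ be the least number of first-layer neurons that can tell any $N$ distinct real inputs apart. Our main result is that, for every admissible $g$,

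$$s_g(N)\le Q_g(N,m)\le s_g(N)+12\sqrt{mN}+2m. \tag{1}$$

The lower bound holds at every depth. Thus, for admissible activations, the only obstacle to Huang's order of growth is a first layer that confuses two inputs. We also obtain the following.

1) For every locally Lipschitz nonpolynomial $g$ and $m\le N$, $Q_g(N,m)=\Theta(\sqrt{mN})$, with constants independent of $g$. The upper bound also holds for every continuous, strictly increasing, nonpolynomial $g$.

2) If $g$ is a polynomial on no subinterval of $I$, then $2\sqrt{2mN}+2m+1$ neurons suffice. This contains the class of [9], keeps its leading constant, and removes its genericity assumption. For example, 284 logistic, GELU or sine neurons fit any 10 000 single-output samples exactly.

3) Among continuous nondecreasing sigmoids, $Q_g(N,1)$ can have the order $N^\beta$ for any $\beta\in(1/2,1]$. The Cantor function needs at least $\lfloor N/2\rfloor/5$ neurons, although it satisfies the hypotheses of both [2] and [3].

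We retain the grouping idea of [1] and [4], with two differences. First, no neuron is switched off. We ask only that the first-layer outputs of a group be independent and span no output of a later group. A theorem of Sylvester–Gallai type supplies such groups. Second, no particular shape of $g$ is used in the second layer. If $g$ is locally Lipschitz we use a Jacobian, as [9] and [10] do for analytic activations. If it is not, its steepness takes the place of Huang's quantizers.

Section II collects the tools and Section III proves (1). Section IV derives the storage capacity, and Section V constructs the sigmoids that need more neurons. Section VI concludes.

## II. Preliminaries

### A. Codes and the Separation Number

Each hidden neuron applies $g$ to an affine function of the preceding layer. Output neurons are affine, and no connection skips a layer. Samples $(\mathbf x_i,\mathbf t_i)\in\mathbf R^n\times\mathbf R^m$, $i=1,\dots,N$, always have distinct inputs, and $n$ is arbitrary. As in [1], choose a linear form whose values $z_i$ on the inputs are distinct. This form can be absorbed into the first layer, so it suffices to treat real inputs $z_1,\dots,z_N$.

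Given first-layer neurons $(w_1,b_1),\dots,(w_l,b_l)$, the *code* of sample $i$ is

$$\phi_i=\bigl(1,\ g(w_1z_i+b_1),\dots,g(w_lz_i+b_l)\bigr).$$

A second-layer neuron outputs $g(\mathbf p\cdot\phi_i)$ for some vector $\mathbf p$. We write $\mathbf e_0=(1,0,\dots,0)$, so that $\mathbf e_0\cdot\phi_i=1$. The span, rank and independence of a set of samples refer to their codes.

The *separation number* $s_g(N)$ is the least $l$ such that any $N$ distinct reals receive distinct codes from some $l$ neurons. If $g$ is not constant, one neuron can separate any given pair, so $s_g(N)\le N-1$.

Samples with equal codes have equal outputs. Take inputs that require $s_g(N)$ neurons, and give them the targets $1,\dots,N$ in one output. A network of any depth that fits them with error below $1/2$ has at least $s_g(N)$ first-layer neurons. This proves the left side of (1).

### B. Isolated Groups

A nonempty set $B\subseteq A$ of samples is *isolated in* $A$ if it is independent and its span contains no code from $A\setminus B$. This property persists when first-layer neurons are added. A *peeling of length* $L$ is a partition of the samples into $B_1,\dots,B_L$ such that each $B_j$ is isolated in

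$$A_j=B_j\cup\dots\cup B_L.$$

We put $A_{L+1}=\emptyset$.

We use Hansen's generalization of the Sylvester–Gallai theorem [11]. *Suppose finitely many pairwise nonproportional nonzero vectors span a real space of dimension $d\ge3$. Then some of them span a subspace of dimension $d-1$ in which all but one of the given vectors lie in a subspace of dimension $d-2$.* The next lemma is a known consequence [12].

*Lemma 2.1:* If the codes are distinct, every set $A$ of rank $d\ge1$ has a subset that is isolated in $A$ and has at least $d/2$ elements.

*Proof:* Distinct codes are nonproportional, since their first coordinate is one. For $d\le2$, take a single sample. For $d\ge3$, the samples of $A$ in Hansen's subspace form a set $A'\cup\{i\}$, where $A'$ has rank $d-2$ and $\phi_i\notin\operatorname{span}A'$. By induction, some $B'$ with $|B'|\ge(d-2)/2$ is isolated in $A'$. The set $B'\cup\{i\}$ is independent. Its span lies in Hansen's subspace and meets $\operatorname{span}A'$ exactly in $\operatorname{span}B'$. Hence it is isolated in $A$. □

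### C. Neurons That Remove Linear Relations

Derivatives of nonsmooth functions are taken in the sense of distributions where necessary. Removing ridge functions by directional derivatives, as below, is a classical device [13].

*Lemma 2.2:* Let $k\ge1$. Suppose $g$ is continuous on an open interval $J$ and agrees on no subinterval with a polynomial of degree less than $k$. Consider finitely many subspaces of $\mathbf R^N$, each of dimension at most $r$, whose vectors have at most $k+1$ nonzero entries. Then there are $r$ neurons, with all arguments $wz_i+b$ in $J$, such that no nonzero vector of any of these subspaces is orthogonal to all $r$ output vectors $(g(wz_i+b))_{i\le N}$.

*Proof:* The set $\Omega$ of pairs $(w,b)$ with all arguments in $J$ is open and nonempty. For a nonzero $\lambda$ in one of the subspaces, put

$$f_\lambda(w,b)=\sum_i\lambda_i\,g(wz_i+b).$$

Suppose $f_\lambda$ vanishes on a nonempty open subset of $\Omega$. Fix $i_0$ in the support of $\lambda$, and apply $\partial_w-z_i\partial_b$ for every other $i$ in the support. Only the term $i_0$ survives, so a derivative of $g$ of order at most $k$ vanishes on a subinterval of $J$. This is excluded. Hence $\{f_\lambda\ne0\}$ is open and dense in $\Omega$.

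Choose the neurons one at a time. In each subspace take, if possible, a nonzero $\lambda$ orthogonal to the outputs chosen so far. Pick $(w,b)$ at which none of these finitely many $f_\lambda$ vanishes. Every nontrivial space of remaining relations loses a dimension, so $r$ steps suffice. □

## III. Constructive Feedforward Networks

Throughout this section $g$ is admissible, and $I$ is an interval as in the definition.

### A. The Second Hidden Layer

We use the Poincaré–Miranda theorem [14] in the following form. *If $f:[0,1]^N\to\mathbf R^N$ is continuous, and each $f_i$ is at most $-1$ on the face $u_i=0$ and at least $1$ on the face $u_i=1$, then the image of $f$ contains $[-1,1]^N$.*

*Theorem 3.1:* Let $B_1,\dots,B_L$ be a peeling. If $g$ is real analytic on $I$, assume also that, for every $j$,

$$\sum_{i\in B_j}\phi_i\notin\operatorname{span}B\quad\text{whenever } |B|=|B_j| \text{ and } B\ne B_j. \tag{2}$$

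Then $2mL$ second-layer neurons fit any targets in $\mathbf R^m$ exactly.

*Proof:* Each output receives its own neurons, so let $m=1$. It suffices to find constants $c_j$ for which the image of

$$F(\mathbf p_1,\dots,\mathbf p_L)=\Bigl(\sum_{j=1}^Lc_j\,g(\mathbf p_j\cdot\phi_i)\Bigr)_{i\le N}$$

has an interior point. Indeed, the differences of two values of $F$ then fill a ball about the origin, and scaling the output weights gives all of $\mathbf R^N$. This doubling step is taken from [10].

For $k\in B_j$, choose $\mathbf v_k$ with $\mathbf v_k\cdot\phi_k=1$ and $\mathbf v_k\cdot\phi_i=0$ for the other $i\in B_j$.

*Case 1: $g$ is locally Lipschitz on $I$.* Take $c_j=1$ and $h=g'$. Let $\Pi$ be the open set of all $\mathbf p$ such that $\mathbf p\cdot\phi_i\in I$ for every $i$. It contains $y\mathbf e_0$ for each $y\in I$. For almost every $\mathbf p\in\Pi$, $g$ is differentiable at all $N$ arguments. We choose each $\mathbf p_j$ among these vectors.

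Vary $\mathbf p_j$ in the directions $\mathbf v_k$, $k\in B_j$. The resulting $N\times N$ Jacobian has entries

$$h(\mathbf p_j\cdot\phi_i)\,(\mathbf v_k\cdot\phi_i),\qquad i\le N,\quad k\in B_j.$$

Let $\Delta_j$ be its principal minor on $A_j$, with $\Delta_{L+1}=1$. This minor depends only on $\mathbf p_j,\dots,\mathbf p_L$. We choose $\mathbf p_L,\dots,\mathbf p_1$ in turn so that each $\Delta_j\ne0$.

Suppose $\Delta_{j+1}\ne0$, and put $r=|B_j|$. Laplace expansion along the columns $B_j$ gives

$$\Delta_j=\sum_{B\subseteq A_j,\ |B|=r}a_BH_B(\mathbf p_j),\qquad H_B(\mathbf p)=\prod_{i\in B}h(\mathbf p\cdot\phi_i). \tag{3}$$

The $a_B$ do not depend on $\mathbf p_j$, and $a_{B_j}=\Delta_{j+1}\neq0$. Assume, for a contradiction, that (3) vanishes almost everywhere on $\Pi$.

For $B\ne B_j$, isolation shows that $\operatorname{span}B\ne\operatorname{span}B_j$. Since $B$ has rank at most $r$, there is a direction orthogonal to $\operatorname{span}B$ but not to $\operatorname{span}B_j$. Differentiation in that direction removes $H_B$. Apply one such derivative for each $B\ne B_j$.

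Complete the forms $y_i=\mathbf p\cdot\phi_i$, $i\in B_j$, to a linear coordinate system. On $H_{B_j}$, the derivatives act as $R(\partial)$, where $R$ is a product of nonzero linear forms in $r$ variables. In particular $R\neq0$. Working in a small box about $y\mathbf e_0$, we find that each $y\in I$ has a neighborhood $I_y$ with

$$R(\partial)\,(h\otimes\dots\otimes h)=0\quad\text{on } I_y^{\,r}.$$

If $h,h',h'',\dots$ were linearly independent on $I_y$, their tensor products would be independent too. Hence $h$ satisfies a nontrivial linear differential equation with constant coefficients near every $y$. It follows that $g$ is real analytic on $I$, so (2) is available. By analytic continuation,

$$h(y)=\sum_\mu P_\mu(y)e^{\mu y}\quad\text{on } I,$$

a finite sum with distinct complex $\mu$ and nonzero polynomials $P_\mu$. Some $\mu\ne0$ occurs, because $g$ is not a polynomial on $I$.

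Expand (3) into exponentials in $\mathbf p_j$. Since $B_j$ is independent, $H_{B_j}$ contains the frequency $\mu\sum_{i\in B_j}\phi_i$ with a nonzero polynomial coefficient. The frequencies of any other $H_B$ lie in the complex span of $B$, so by (2) they differ from this one. Exponentials with distinct frequencies are independent over the polynomials. This is a contradiction.

Thus we can arrange $\Delta_1\ne0$. The map $G$ obtained from $F$ by replacing each $\mathbf p_j$ with $\mathbf p_j+\sum_{k\in B_j}u_k\mathbf v_k$ is continuous near $\mathbf u=0$ and has an invertible derivative at $0$. We have

$$G'(0)^{-1}\bigl(G(\mathbf u)-G(0)\bigr)=\mathbf u+o(\|\mathbf u\|).$$

The Poincaré–Miranda theorem, rescaled to a small cube about $0$, gives an interior point of the image.

*Case 2: $g$ is not Lipschitz on some compact interval $J\subset I$.* We claim that for each $j$ and each $\Gamma>0$ there is a continuous map $f^{(j)}:[0,1]^{B_j}\to\mathbf R^N$ with these properties:

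a) up to a constant vector, $f^{(j)}(\mathbf u)$ equals $c_j\bigl(g(\mathbf p_j(\mathbf u)\cdot\phi_i)\bigr)_{i\le N}$;

b) for $i\in B_j$, $f^{(j)}_i$ equals $-\Gamma$ when $u_i=0$ and $\Gamma$ when $u_i=1$;

c) for $i\in A_{j+1}$, $|f^{(j)}_i|\le1/L$.

Fix $\eta>0$ with $J+[-2\eta,2\eta]\subset I$. By isolation, there is a vector $\nu$ orthogonal to $\operatorname{span}B_j$ with $\nu\cdot\phi_i\ne0$ for all $i\in A_{j+1}$. Scale it so that $|\nu\cdot\phi_i|\le\eta$ for every $i\le N$. Put $J'=J+[-\eta,\eta]$ and

$$E_\kappa=\{y\in J':\ |g(y')-g(y)|\le\kappa|y'-y|\text{ whenever }|y'-y|\le\eta\}.$$

These closed sets increase with $\kappa$ and cover every point of differentiability in $J'$. Writing $|\cdot|$ also for Lebesgue measure, we can therefore fix $\kappa$ so that

$$\sum_{i\in A_{j+1}}\frac{|J'\setminus E_\kappa|}{|\nu\cdot\phi_i|}<1.$$

By the union bound, for *every* $a\in J$ there is $\tau\in[0,1]$ with

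$$a+\tau\,\nu\cdot\phi_i\in E_\kappa\quad\text{for all } i\in A_{j+1}. \tag{4}$$

Let $C=\max_i\sum_{k\in B_j}|\mathbf v_k\cdot\phi_i|$. On $J$, the function $g$ is bounded and its difference quotients are unbounded. So there is $[a,a+\delta]\subseteq J$ with $0<C\delta\le\eta$ and

$$|g(a+\delta)-g(a)|\ge2\Gamma L\kappa C\delta.$$

Take $\tau$ as in (4), and set

$$\mathbf p_j(\mathbf u)=a\mathbf e_0+\tau\nu+\delta\sum_{k\in B_j}u_k\mathbf v_k,\qquad c_j=\frac{2\Gamma}{g(a+\delta)-g(a)}.$$

All arguments stay in $I$. For $i\in B_j$ the argument is $a+\delta u_i$, so the weighted output rises by exactly $2\Gamma$ between the two faces. For $i\in A_{j+1}$, it differs from its value at $\mathbf u=0$ by at most $|c_j|\kappa C\delta\le1/L$. Subtracting a suitable constant vector proves the claim.

Now choose $f^{(L)},\dots,f^{(1)}$ in this order, using

$$\Gamma_j=2+\sum_{j'>j}\max_{\mathbf u}\|f^{(j')}(\mathbf u)\|_\infty.$$

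At a sample $i\in B_j$, the maps with smaller index contribute at most $1$ in absolute value. Those with larger index contribute at most $\Gamma_j-2$. Hence $\sum_jf^{(j)}$ satisfies the hypotheses of the Poincaré–Miranda theorem, and the image of $F$ contains a cube. □

### B. The First Hidden Layer

It remains to produce a short peeling with few neurons. The method depends on whether $g$ has a polynomial piece in $I$.

*Lemma 3.1:* Suppose $g$ is a polynomial on no subinterval of $I$. For every $r\ge1$ there are $r$ neurons for which every partition into groups of at most $r$ samples is a peeling satisfying (2).

*Proof:* Let $B,B'$ be sets of samples with $1\le|B|\le r$. In $\mathbf R^N$, take the span of the coordinate vectors of $B$ and the indicator vector of $B'$, and intersect it with $\{\lambda:\sum_i\lambda_i=0\}$. The result has dimension at most $r$. Apply Lemma 2.2, with $k=N$, to all these subspaces.

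A relation $\sum_i\lambda_i\phi_i=0$ forces $\sum_i\lambda_i=0$. Hence each such $B$ is independent, and $\sum_{i\in B'}\phi_i\notin\operatorname{span}B$ unless $B'\subseteq B$. Singletons $B'$ give isolation, and $B'=B_j$ gives (2). □

This conclusion can fail when $g$ has polynomial pieces. For the ReLU, three inputs with no kink between them have dependent codes. A weaker statement remains true.

*Lemma 3.2:* Suppose $g$ equals a polynomial $P$ on an open interval $I_0\subset I$. For any $M\ge1$ samples and any integer $\ell\ge1$, there are fewer than $M/\ell$ neurons for which these samples split into at most $\ell$ independent sets.

*Proof:* Put $r=\lceil M/\ell\rceil-1$. Let $D=\deg P$, with $D=0$ for every constant $P$, and let $k=\min(D,r)$. Apply Lemma 2.2 on $I_0$ to the spaces of vectors with sum zero supported on $k+1$ given samples. We obtain $k$ neurons for which any $k+1$ of the $M$ samples are independent. (For $k=0$ no neuron is needed.) If $k=r$, any split into $\ell$ sets of at most $r+1$ samples finishes the proof.

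Let $k=D<r$. The chosen neurons and the constant now span the polynomials of degree at most $D$ on the $M$ inputs. Put

$$\psi=g-P,\qquad O=\{y\in I:\psi(y)\ne0\}.$$

The set $O$ is open and nonempty. We claim that *for any set $U$ of more than $\ell$ inputs, some map $z\mapsto wz+b$ sends $U$ into $I$ and exactly $\ell$ points of $U$ into $O$.*

Let $\Omega$ be the convex open set of pairs $(w,b)$ that send $U$ into $I$, and let $\chi(w,b)$ count the points sent into $O$. Let $X\subset\Omega$ consist of the pairs that send at least two points into $\partial O$. The set $\partial O$ is closed and nowhere dense. Thus $X$ is contained in finitely many invertible linear images of $\partial O\times\partial O$, each closed and of topological dimension zero. Such a union has dimension zero, and its removal cannot disconnect a planar domain [15, Chs. II and IV]. So $\Omega\setminus X$ is connected.

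Near a point of $\Omega\setminus X$ where $\chi=\chi_0$, only the values $\chi_0$ and $\chi_0+1$ occur. If $\chi$ never equaled $\ell$, then $\{\chi<\ell\}$ and $\{\chi>\ell\}$ would be relatively open sets partitioning $\Omega\setminus X$. The first contains $(0,b)$ for $b\in I_0$, and the second contains $(0,b)$ for $b\in O$. This contradicts connectedness and proves the claim.

Let $U_0$ be the set of all $M$ inputs. For $t=1,\dots,r-D$, use the claim to add a neuron $(w_t,b_t)$ such that $\psi(w_tz+b_t)$ is nonzero at exactly $\ell$ points of $U_{t-1}$. Call this set $T_t$, and put $U_t=U_{t-1}\setminus T_t$. The claim applies at each step because $M>r\ell$. At most $(D+1)\ell$ inputs remain at the end. Form $\ell$ sets, each containing one point of every $T_t$ and at most $D+1$ remaining points.

Consider a linear relation among the codes of one set. It annihilates the polynomials of degree at most $D$, and therefore annihilates each function $\psi(w_tz+b_t)$. Taking $t=1,2,\dots$ in turn shows that its coefficients at the points from $T_1,T_2,\dots$ vanish. The at most $D+1$ other points are independent, so the relation is trivial. We have used $r<M/\ell$ neurons. □

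### C. Construction of TLFNs

*Theorem 3.2:* Let $g$ be admissible. Any $N$ samples with $m$ outputs are fitted exactly by a TLFN whose hidden layers have at most

$$s_g(N)+4.5\sqrt{mN}\qquad\text{and}\qquad7.5\sqrt{mN}+2m$$

neurons. In particular, (1) holds. If $g$ is a polynomial on no subinterval of $I$, then $2\sqrt{2mN}+2m+1$ hidden neurons suffice.

*Proof:* Suppose first that $g$ is a polynomial on no subinterval of $I$. Apply Lemma 3.1 with $r=\lceil\sqrt{2mN}\rceil$. By Theorem 3.1, the second layer needs at most $2m\lceil N/r\rceil\le\sqrt{2mN}+2m$ neurons. This gives all the assertions in this case.

Otherwise Lemma 3.2 applies. Moreover $g$ is not analytic on $I$, so (2) is not required. Start with $s_g(N)$ neurons that make the codes distinct, and remove groups in rounds $t=0,1,\dots$.

Suppose $M_t\ge1$ samples remain at the start of round $t$. Apply Lemma 3.2 to them with

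$$\ell_t=\Bigl\lceil\sqrt{M_t/(8m)}\Bigr\rceil.$$

This adds at most $\sqrt{8mM_t}$ neurons and preserves the isolation of earlier groups. If $M_t\le8m$, then $\ell_t=1$. The remaining samples are then independent and form the last group.

If $M_t>8m$, note that every subset $A$ of the remaining samples has rank at least $|A|/\ell_t$. By Lemma 2.1, we can repeatedly remove an isolated group containing at least a fraction $1/(2\ell_t)$ of what is left. Do so $4\ell_t$ times, or until nothing is left. Then $M_{t+1}\le e^{-2}M_t$.

Hence $M_t\le e^{-2t}N$, and the number of first-layer neurons added is at most

$$\frac{\sqrt{8mN}}{1-e^{-1}}<4.5\sqrt{mN}.$$

Put $\rho=\sqrt{N/(8m)}$. A round with $M_t>8m$ has $e^t<\rho$. If there are any such rounds, there are at most $1+\ln\rho\le\rho$ of them. Since $\ell_t\le e^{-t}\rho+1$, the peeling has length

$$L\le1+4\Bigl(\frac{\rho}{1-e^{-1}}+\rho\Bigr)<1+10.4\rho.$$

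Theorem 3.1 completes the network with $2mL\le7.5\sqrt{mN}+2m$ neurons. □

## IV. Storage Capacity

*Theorem 4.1:* Suppose $g$ is not a polynomial and is either locally Lipschitz, or continuous and strictly increasing. Then

$$Q_g(N,m)\le12\sqrt{mN}+2m+1.$$

If $g$ is locally Lipschitz, then also $Q_g(N,m)\ge2\sqrt{mN}-m-3$.

*Proof:* By Lebesgue's differentiation theorem, $g$ is admissible. A strictly increasing $g$ has $s_g(N)\le1$. A nonconstant locally Lipschitz $g$ has a point $y$ with $g'(y)\ne0$, and

$$\frac{g(wz_i+y)-g(y)}{w}\to g'(y)z_i\qquad(w\to0).$$

So again one neuron separates all inputs, and (1) gives the upper bound.

The lower bound is the usual parameter count (cf. [9]). With one input and hidden widths $l_1,l_2$, a TLFN has $(l_1+m+1)(l_2+2)-m-2$ parameters. Its $mN$ outputs on fixed inputs are locally Lipschitz in these parameters. With fewer than $mN$ parameters, the attainable targets form a null set. Only finitely many pairs of widths have $l_1+l_2\le Q$. Hence fitting all targets with $Q$ neurons requires $(Q+m+3)^2/4\ge mN$. □

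Thus, for any locally Lipschitz nonpolynomial activation, the number of arbitrary samples that $Q>2m$ hidden neurons can store exactly lies between

$$\left\lfloor\frac{(Q-2m-1)^2}{144m}\right\rfloor\quad\text{and}\quad\frac{(Q+m+3)^2}{4m}.$$

Polynomials must be excluded. If $g$ has degree $D$, a TLFN of any width computes polynomials of degree at most $D^2$. It cannot store all sets of $D^2+2$ samples on a line.

## V. Sigmoids That Need More Neurons

In this section a *sigmoid* is a continuous nondecreasing function with limits $0$ and $1$ at $-\infty$ and $+\infty$. Every sigmoid is admissible. It is familiar that a threshold neuron splits only one gap between consecutive inputs on a line. We show that a similar limitation survives continuity.

### A. Linear Growth

Fix an integer $q\ge3$. Let $K\subset[0,1]$ consist of the numbers that have a base-$q$ expansion without the digit $1$. Choose the permitted digits independently and uniformly, and let $g_q$ be the distribution function of the resulting number. Then $g_q$ is a sigmoid, and it is constant on every interval disjoint from $K$. It is Hölder continuous with exponent

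$$\alpha=\frac{\log(q-1)}{\log q},$$

which is also the box dimension of $K$. This exponent tends to $1$ as $q\to\infty$, and $g_3$ is the Cantor function.

*Theorem 5.1:* For every $N$ there are $N$ samples with real inputs and targets in $\{0,1\}$ such that any network with activation $g_q$, of any depth, that fits them with error below $1/2$ has at least

$$\frac{\lfloor N/2\rfloor}{\lfloor2/(1-\alpha)\rfloor}$$

first-layer neurons. Consequently $Q_{g_q}(N,1)=\Theta(N)$.

*Proof:* Put $k=\lfloor2/(1-\alpha)\rfloor+1$ and $\tilde K=K+\mathbf Z$. The set $\tilde K$ is closed, and $q\tilde K\subseteq\tilde K$.

The $k$-tuples that some nonconstant affine map sends into $\tilde K$ have the form $((y_i-b)/w)_{i\le k}$ with $y_i\in\tilde K$. They form a set of Hausdorff dimension at most $k\alpha+2<k$, which is a null set. So we can choose distinct $x_1,\dots,x_M$, where $M=\lfloor N/2\rfloor$, such that no nonconstant affine map sends $k$ of them into $\tilde K$.

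We claim that, for all small $\varepsilon>0$, no neuron separates $k$ of the pairs $\{x_i,x_i+\varepsilon\}$. Otherwise there are $\varepsilon_t\to0$, a fixed set of $k$ indices $i$, and neurons with $w_t\ne0$ such that

$$w_tx_{i,t}+b_t\in K\quad\text{for some }x_{i,t}\in[x_i,x_i+\varepsilon_t].$$

The $w_t$ are bounded, since $K$ is bounded and the $x_i$ are distinct. If $|w_t|<1$, multiply $(w_t,b_t)$ by a power of $q$ so that $1\le|w_t|<q$. Then reduce $b_t$ modulo $1$. The $k$ arguments remain in $\tilde K$. A convergent subsequence now yields a nonconstant affine map sending $k$ of the $x_i$ into $\tilde K$, a contradiction.

Give each $x_i$ the target $0$ and each $x_i+\varepsilon$ the target $1$, adding one more sample if $N$ is odd. Every pair must be separated in the first layer, which takes at least $M/(k-1)$ neurons. The upper bound follows from (1) and $s_g(N)\le N-1$. □

For the Cantor function the denominator is $5$. Letting $q$ grow shows that "Lipschitz" in Theorem 4.1 cannot be replaced by any Hölder condition with exponent below $1$.

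### B. Intermediate Growth

*Theorem 5.2:* For every $\beta\in(1/2,1)$ there is a sigmoid $g$ with $Q_g(N,1)=\Theta(N^\beta)$. The lower bound holds at any depth and for error below $1/2$, on the inputs $1,\dots,N$ with alternating targets $0$ and $1$.

Put $\gamma=1-\beta$. Call $S\subset\mathbf R$ *$C$-sparse* if, whenever $0<r\le R$, the part of $S$ in any interval of length $R$ can be covered by at most $C(R/r)^\gamma$ intervals of length $r$. Nonconstant affine maps preserve this property. We construct a sigmoid that increases only on a sparse set, yet can split many gaps of any data set. The first step is an entropy average over scales, a standard tool in fractal geometry.

*Lemma 5.1:* Every set of $M\geq1$ reals has an $8$-sparse subset with at least $M^\gamma$ elements.

*Proof:* Rescale the set into $[0,1)$. Let $\xi_1,\xi_2,\dots$ be the binary digits of a uniformly random element. Let $H_j$ be the conditional entropy of $\xi_j$ given the earlier digits, so that $\sum_jH_j=\log M$.

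For $\theta\in[0,1)$, call level $j$ *free* if $\lfloor\gamma j+\theta\rfloor>\lfloor\gamma(j-1)+\theta\rfloor$. For uniformly random $\theta$, each level is free with probability $\gamma$. We can therefore fix $\theta$ with

$$\sum_{j\text{ free}}H_j\ge\gamma\log M.$$

Consider the tree of dyadic intervals that meet the set, down to a level where each contains one point. Prune it from the bottom up. At a free level keep all children. At any other level keep only a child with the most surviving points.

Suppose the children of a node have conditional probabilities $\pi_c$ and $f_c$ surviving points. Then

$$\log\sum_cf_c\ge\sum_c\pi_c\log f_c+\sum_c\pi_c\log\frac1{\pi_c},\qquad\log\max_cf_c\ge\sum_c\pi_c\log f_c,$$

the first by Jensen's inequality. By induction up the tree, the logarithm of the number of survivors is at least $\sum_{j\text{ free}}H_j$.

Any $D$ consecutive levels include at most $\gamma D+1$ free ones. So the survivors meet at most $2^{\gamma D+1}$ of the $2^D$ equal parts of any dyadic interval. An interval of length $R$ lies in two dyadic intervals of length at most $2R$. Taking $2R/r\le2^D<4R/r$ gives a cover by at most $4(4R/r)^\gamma\le8(R/r)^\gamma$ intervals of length $r$. □

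*Proof of Theorem 5.2:* Let $T\subset[0,1)$ consist of the numbers whose binary digits vanish at all levels that are not free for $\theta=0$. The count above shows that $T$ is $8$-sparse. It contains $0$, and it is the support of the nonatomic measure obtained by choosing the free digits at random.

List all finite nonempty $8$-sparse sets of rationals as $S_1,S_2,\dots$. Choose $\delta_j>0$ no larger than any distance between two points of $S_j$. The sets $S_j+\delta_jT$ are $C_1$-sparse for one absolute constant $C_1$, as three cases show.

1) If $R\le\delta_j$, an interval of length $R$ meets at most three copies of $\delta_jT$.

2) If $r\ge\delta_j$, cover the relevant points of $S_j$ by $8(2R/r)^\gamma$ intervals of length $r$, and extend each by a second such interval.

3) If $r<\delta_j<R$, at most $16(2R/\delta_j)^\gamma$ copies are involved, and each needs at most $8(\delta_j/r)^\gamma$ intervals.

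Place an affine copy $K_j$ of $S_j+\delta_jT$ in $[2^{-j},2^{1-j}]$. The compact set $K^*=\{0\}\cup\bigcup_jK_j$ is $C_2$-sparse for some $C_2$ depending only on $\gamma$. Indeed, an interval of length $R$ meets at most two of the $K_j$ with $2^{-j}>R$. Those with $2^{-j}\le r$ lie in $[0,2r]$. The others need $C_1(2^{-j}/r)^\gamma$ intervals each, and this geometric sum is $O((R/r)^\gamma)$.

Let $\mu_j$ be a nonatomic probability measure with support $K_j$, and let $g$ be the distribution function of $\sum_j2^{-j}\mu_j$. It is a sigmoid. For $a<b$, we have $g(a)\ne g(b)$ exactly when $(a,b)$ meets $K^*$.

For the lower bound, a neuron with $w\neq0$ separates $i$ from $i+1$ only if an affine preimage of $K^*$ meets $[i,i+1]$. By sparseness this happens for at most $3C_2N^\gamma$ values of $i<N$. Alternating targets therefore require at least $(N-1)/(3C_2N^\gamma)$ first-layer neurons.

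For the upper bound, take any $N$ inputs, and suppose $M\ge1$ gaps between consecutive inputs are not yet split. Choose a rational point inside each. By Lemma 5.1, at least $M^\gamma$ of these points form some $S_j$. The affine map carrying $S_j+\delta_jT$ to $K_j$ defines one neuron that splits all the corresponding gaps. By concavity,

$$(M-M^\gamma)^\beta\le M^\beta-\beta.$$

Hence $N^\beta/\beta$ neurons split every gap. Each neuron is monotone in the input, so all codes are then distinct. Thus $s_g(N)\le N^\beta/\beta$, and (1) gives $Q_g(N,1)=O(N^\beta)$ because $\beta>1/2$. □

## VI. Conclusion

For every admissible activation, the number of hidden neurons with which a TLFN fits any $N$ samples is within $12\sqrt{mN}+2m$ of the separation number $s_g(N)$. This has three consequences.

1) Huang's square-root bound requires neither saturation, smoothness nor generic data. It holds, with exact fitting, for all locally Lipschitz nonpolynomial activations.

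2) Unlike the bound for one hidden layer, it does not hold for all continuous sigmoids. Every growth exponent in $(1/2,1]$ occurs.

3) For admissible activations, fixed $m$ and $\beta\ge1/2$, if layered networks of any depth fit all $N$-sample sets with $O(N^\beta)$ neurons, then so do TLFNs.

Our proofs give no bound on the size of the weights, and we have not optimized the constant $12$. Whether (1) holds for continuous activations that are nowhere differentiable remains open.
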